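# Exact step-size safeguards for Douglas–Rachford and three-operator splitting with applications to image restoration problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Douglas–Rachford and Davis–Yin splitting for solvable monotone inclusions in Hilbert spaces when the step size $\eta_n$ changes during the iteration. Let $(a_n)$ and $(b_n)$ be positive and nonincreasing. For step sizes in the usual range, we prove that the safeguard $|\log(\eta_n/\eta)|\le a_n$, $|\log(\eta_{n+1}/\eta_n)|\le b_n$ guarantees weak convergence for all problems if and only if $\sum\min\{a_n^2,b_n\}<+\infty$. Thus finite total variation of the step sizes is not necessary, and their convergence is not sufficient. With Tikhonov factors we obtain strong convergence under a condition of optimal order. We also show that every nonconstant periodic schedule diverges for some pair of maximal monotone operators. These counterexamples are infinite-dimensional. For two convex functions, the relative spread that can be allowed in all schedules of period $L$ has exact order $1/L$. Finally, we give a strongly convex $l_1$ restoration problem with two unknowns on which ADMM with the standard, unsafeguarded residual balancing rule fails to converge to the primal–dual solution.

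2020 *Mathematics Subject Classification.* 47H05, 47J25, 65K10, 90C25.

*Key words and phrases.* Three-operator splitting, variable step size, monotone inclusion problem, ADMM, image restoration problem.

## 1. Introduction

In this paper $H$ is a real Hilbert space and $I$ is the identity mapping. We write $J_A=(I+A)^{-1}$ for the resolvent of a maximal monotone operator $A$. The metric projection and the normal cone operator of a closed convex set $V$ are $P_V$ and $N_V$.

A common way to recover an image from a blurred and noisy observation $\mathsf y$ is to solve

$$\min_{x\in\mathbb R^k}\ \tfrac12\|\Gamma x-\mathsf y\|_2^2+\tau\|x\|_1, \tag{1.1}$$

where $\Gamma$ is a matrix and $\tau>0$. This is an instance of the following problem.

**Monotone Inclusion Problem:** Given maximal monotone operators $\Phi,\Psi:H\to2^H$ and a $\lambda$-cocoercive operator $\Pi:H\to H$,

$$\text{find }x\in H\text{ such that }0\in\Phi x+\Psi x+\Pi x. \tag{1.2}$$

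If $\Pi=0$, then $\lambda$ may be taken arbitrarily large. We always assume that (1.2) has a solution. Equivalently, the set

$$\Omega:=\{(x,u)\in H\times H:\ u\in\Psi x,\ -u-\Pi x\in\Phi x\}$$

of primal–dual solutions is nonempty.

For $\eta>0$ define $S_\eta(x,u):=(x^+,u^+)$ by

$$\begin{cases}y=J_{\eta\Phi}(x-\eta u-\eta\Pi x),\\ x^+=J_{\eta\Psi}(y+\eta u),\\ u^+=u+(y-x^+)/\eta,\end{cases}\tag{1.3}$$

and consider the sequence $w_n=(x_n,u_n)$ given by

$$w_{n+1}=S_{\eta_n}w_n,\quad\forall n\ge1. \tag{1.4}$$

If $u\in\Psi x$, then $x^++\eta u^+=T(x+\eta u)$, where

$$T=J_{\eta\Phi}\circ(2J_{\eta\Psi}-I-\eta\Pi\circ J_{\eta\Psi})+I-J_{\eta\Psi}$$

is the operator of Davis and Yin [9]. For $\Pi=0$, (1.4) is the Douglas–Rachford method [10, 13]. If moreover $\Phi=\partial f$ and $\Psi=\partial g$, it is the alternating direction method of multipliers (ADMM) for minimizing $f+g$, with penalty $1/\eta_n$.

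For a constant step size in $(0,2\lambda)$, weak convergence is known [9, 13, 17]. In 2019, Boţ et al. [6] obtained strongly convergent splitting methods by inserting Tikhonov factors. In 2024, Artsawang et al. [1] combined these factors with inertia and errors, and applied the resulting scheme to $T$ and to (1.1). They allow every scalar parameter to vary except $\eta$. This parameter is different from the others, because changing it changes both $T$ and its fixed point set.

In practice, however, $\eta$ is often changed. Cycles of step sizes belong to the early theory of alternating direction methods, where their analysis relies on commuting matrices [5]. In 2000, He et al. [12] adapted the penalty of ADMM by balancing residuals and proved convergence when the relative changes are summable. Boyd et al. [7] popularized this rule, and Wohlberg [18] pointed out its sensitivity to scaling. Pedregosa and Gidel [16] used (1.4) with a line search for convex minimization. In 2019, Lorenz and Tran-Dinh [14] proved weak convergence of (1.4) for $\Pi=0$ when the step sizes are bounded away from zero and

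$$\sum_{n}|\eta_{n+1}-\eta_n|<+\infty. \tag{1.5}$$

More recently, Atenas et al. [2, 3] developed relocated fixed point iterations, which cover three-operator splitting. To our knowledge, the existing theorems for arbitrary maximal monotone operators all require (1.5).

**Step-Size Problem:** How much freedom can a step-size rule be given without losing convergence?

An adaptive rule does not know its step sizes in advance, so the freedom is specified by a safeguard. Given $\eta>0$ and positive nonincreasing sequences $(a_n)$, $(b_n)$, we consider

$$|\log(\eta_n/\eta)|\le a_n,\qquad|\log(\eta_{n+1}/\eta_n)|\le b_n,\quad\forall n\ge1. \tag{1.6}$$

Motivated by [1], we prove our general convergence theorems for the scheme

$$(\textbf{Algorithm 1})\quad\begin{cases}w_0,w_1\in H\times H,\\ \bar w_n=\sigma_n\big(w_n+\theta_n(w_n-w_{n-1})\big)+\varepsilon_n,\\ w_{n+1}=S_{\eta_n}\bar w_n,\quad\forall n\ge1,\end{cases}$$

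which reduces to (1.4) when $\sigma_n=1$, $\theta_n=0$ and $\varepsilon_n=0$.

Our main result is Theorem 3.9. For $\sup\eta_n<2\lambda$, it states that (1.6) guarantees weak convergence of (1.4) for all problems in all Hilbert spaces exactly when

$$\sum_n\min\{a_n^2,b_n\}<+\infty .$$

For example, the step size may jump arbitrarily inside a window of width $n^{-0.51}$, whereas a window of width $n^{-1/2}$ permits $\|x_n\|\to\infty$. Theorems 3.5 and 3.10 show that Tikhonov factors allow an additional variation of size $o(1-\sigma_n)$, and that $O(1-\sigma_n)$ is too much in general.

In Section 4 we show that a periodic schedule works for all pairs of maximal monotone operators only if it is constant, although small periodic changes are harmless for two convex functions. In Section 5 we show that residual balancing can fail on (1.1), and we give two repairs.

## 2. Preliminaries

We first collect the tools needed later.

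**Lemma 2.1** ([4, Lemma 5.31]). *Let $E_n,g_n,\delta_n\ge0$ satisfy $E_{n+1}\le(1+\delta_n)E_n-g_n+\delta_n$ and $\sum\delta_n<+\infty$. Then $(E_n)$ converges and $\sum g_n<+\infty$.*

**Lemma 2.2** ([19, Lemma 2.5]). *Let $E_n,\delta_n\ge0$, $t_n\in[0,1]$ and $\lambda_n\in\mathbb R$ satisfy $E_{n+1}\le(1-t_n)E_n+t_n\lambda_n+\delta_n$. If $\sum t_n=+\infty$, $\limsup\lambda_n\le0$ and $\sum\delta_n<+\infty$, then $E_n\to0$.*

**Lemma 2.3** (Opial, see [4, Lemma 2.47]). *Let $F$ be a nonempty subset of a Hilbert space. If $\|z_n-z\|$ converges for each $z\in F$ and all weak sequential cluster points of $(z_n)$ lie in $F$, then $(z_n)$ converges weakly to a point of $F$.*

On $H\times H$ we use the product norm $\|\cdot\|$ and the equivalent norms

$$|(x,u)|_\gamma^2:=\gamma^{-1}\|x\|^2+\gamma\|u\|^2,\quad\gamma>0,$$

with inner products $\langle\cdot,\cdot\rangle_\gamma$. In (1.3), put $p=x^+-x$, $q=u^+-u$ and $v=-u^+-p/\eta$. Then

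$$y=x^++\eta q,\qquad y-x=p+\eta q,\qquad u^+\in\Psi x^+,\qquad v-\Pi x\in\Phi y. \tag{2.1}$$

The next two lemmas are known in substance [8, 9, 17]. We prove them in the form that we need.

**Lemma 2.4.** *The set $\Omega$ is closed and convex. If $(\eta_n)$ lies in a compact subset of $(0,+\infty)$, $\bar w_n\rightharpoonup w$ and $S_{\eta_n}\bar w_n-\bar w_n\to0$, then $w\in\Omega$.*

*Proof.* The operator $\mathbf M(x,u)=(\Phi x+\Pi x+u)\times(\Psi^{-1}u-x)$ is the sum of a maximal monotone operator and an everywhere defined monotone Lipschitz operator. Hence it is maximal monotone, and its zero set $\Omega$ is closed and convex. By (2.1),

$$(\Pi y-\Pi x-p/\eta,\,-\eta q)\in\mathbf M(y,u^+).$$

Along the given sequence, the left side tends strongly to $0$ and $(y,u^+)$ tends weakly to $w$. The graph of $\mathbf M$ is sequentially weak–strong closed, so $w\in\Omega$. □

**Lemma 2.5.** *Let $w=(x,u)$, $w^+=S_\eta w$ and $w^*=(x^*,u^*)\in\Omega$. Then*

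$$\begin{aligned}|w^+-w^*|_\eta^2-|w-w^*|_\eta^2&=-\eta^{-1}\|y-x\|^2-2\langle x^+-x^*,u^+-u^*\rangle-2\langle y-x^*,v+u^*\rangle\\&\le-\Big(\frac1\eta-\frac1{2\lambda}\Big)\|y-x\|^2.\end{aligned}$$

*Proof.* By (2.1),

$$\langle y-x^*,v+u^*\rangle+\langle x^+-x^*,u^+-u^*\rangle=-\langle w^+-w^*,w^+-w\rangle_\eta-\langle p,q\rangle .$$

The equality follows by polarization, since $|w^+-w|_\eta^2+2\langle p,q\rangle=\eta^{-1}\|y-x\|^2$. Monotonicity of $\Psi$ gives $\langle x^+-x^*,u^+-u^*\rangle\ge0$. With $g=\Pi x-\Pi x^*$, monotonicity of $\Phi$ and cocoercivity of $\Pi$ give

$$\langle y-x^*,v+u^*\rangle\ge\langle y-x^*,g\rangle\ge\lambda\|g\|^2-\|y-x\|\|g\|\ge-\frac{\|y-x\|^2}{4\lambda}.\qquad\square$$

Our nonlinear counterexamples prescribe one orbit and then extend the operator, in the manner of Genel and Lindenstrauss [11]. We use Spingarn's partial inverse [15] for this purpose. For a closed subspace $V$ put

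$$D_\eta:=\eta P_V+\eta^{-1}P_{V^\perp},\qquad\mathcal P(z,m):=(P_Vz-P_{V^\perp}m,\ P_Vm-P_{V^\perp}z).$$

**Lemma 2.6.** *Let $\Psi=N_V$, $\Pi=0$, $\theta_n=0$ and $\varepsilon_n=0$. Given $(z_n)_{n\ge0}\subseteq H$, put $m_n=D_{\eta_n}^{-1}(\sigma_nz_{n-1}-z_n)$. If the graph of $\Phi$ contains $\mathcal P(z_n,m_n)$ for all $n\ge1$, then $w_{n+1}=(P_Vz_n,P_{V^\perp}z_n)$, $n\ge0$, is an orbit of Algorithm 1. A maximal monotone $\Phi$ with this property and with $0\in\Phi0$ exists whenever*

$$\langle z_n,m_n\rangle\ge0,\qquad\langle z_n-z_k,m_n-m_k\rangle\ge0,\quad\forall k>n\ge1. \tag{2.2}$$

*Proof.* Let $(y,v)=\mathcal P(z_n,m_n)$. Direct substitution gives

$$y+\eta_nv=\sigma_n(x_n-\eta_nu_n),\qquad y+\eta_n\sigma_nu_n=x_{n+1}+\eta_nu_{n+1}.$$

Since $J_{\eta_n\Psi}=P_V$, these equations say that $w_{n+1}=S_{\eta_n}(\sigma_nw_n)$.

The map $\mathcal P$ is linear and preserves the inner product of the two components. Thus (2.2) says that the pairs $\mathcal P(z_n,m_n)$ and $(0,0)$ form a monotone set. It has a maximal monotone extension by Zorn's lemma. □

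Replacing $(\Phi,\Psi,\Pi,u_n,\eta_n)$ by $(\Phi/\eta,\Psi/\eta,\Pi/\eta,u_n/\eta,\eta\eta_n)$ leaves $(x_n)$ unchanged. We may therefore take $\eta=1$ in counterexamples to (1.6).

## 3. Main results

We measure the iterates in a norm that follows a slowly moving reference sequence $(\gamma_n)$, around which $(\eta_n)$ may oscillate.

**Condition 3.1.** *The parameters of Algorithm 1 and a sequence $(\gamma_n)$ satisfy:*

*(1) $\eta_n,\gamma_n\in[\underline\eta,\overline\eta]\subset(0,2\lambda)$ for all $n$;*

*(2) $\sigma_n\in[0,1]$, $\theta_n\ge0$ and $\sum_n(\theta_n\|w_n-w_{n-1}\|+\|\varepsilon_n\|)<+\infty$.*

We write

$$\alpha_n:=1-\sigma_n,\qquad\rho_n:=|\gamma_{n+1}-\gamma_n|+(\eta_n-\gamma_n)^2,\qquad\Delta_n:=\|w_{n+1}-\bar w_n\|.$$

By (2), $\bar w_n=(\bar x_n,\bar u_n)=\sigma_nw_n+e_n$ with $\sum\|e_n\|<+\infty$. The point $y$ computed in step $n$ is denoted by $y_n$. The letters $c,C$ denote positive constants independent of $n$, which may change from line to line.

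**Remark 3.2.** For $\eta_n=\lambda(1\pm\frac12n^{-2/3})$ with arbitrary signs and $\gamma_n=\lambda$, we have $\sum\rho_n<+\infty$, although (1.5) may fail. For $\alpha_n=1/(n+3)$ and $\eta_n=\gamma_n=\lambda(1+\frac12\sin\sqrt{\log n})$, we have $\rho_n=o(\alpha_n)$, although $(\eta_n)$ has no limit.

**Lemma 3.3.** *Assume Condition 3.1. Let $(w_n^*)\subseteq\Omega$ be bounded with $\|w_{n+1}^*-w_n^*\|\le C|\gamma_{n+1}-\gamma_n|$. Put $E_n=|w_n-w_n^*|_{\gamma_n}^2$ and $g_n=\langle w_n^*,w_n^*-w_n\rangle_{\gamma_n}$. Then, for $n\ge2$,*

$$E_{n+1}\le(1-2\alpha_n)E_n+2\alpha_ng_n-c\Delta_n^2+C(\rho_n+\alpha_n^2+\|e_n\|)(1+E_n). \tag{3.1}$$

*Proof.* Let $\zeta_n=(\alpha_n^2+\|e_n\|)(1+E_n)$. From $\bar w_n-w_n=e_n-\alpha_nw_n$ we obtain

$$\|\bar w_n-w_n\|^2\le C\zeta_n,\qquad|\bar w_n-w_n^*|_{\gamma_n}^2\le(1-2\alpha_n)E_n+2\alpha_ng_n+C\zeta_n. \tag{3.2}$$

Also $\|\bar w_n-w_n^*\|^2\le C(1+E_n)$. By Lemma 2.5, the same bound holds for $\|w_{n+1}-w_n^*\|^2$.

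For $n\ge2$, both $w_n$ and $w_{n+1}$ lie in the graph of $\Psi$. Hence $\langle x_{n+1}-x_n,u_{n+1}-u_n\rangle\ge0$, and (2.1) gives

$$\|w_{n+1}-w_n\|\le C\|x_{n+1}-x_n+\eta_n(u_{n+1}-u_n)\|\le C\big(\|y_n-\bar x_n\|+\|\bar w_n-w_n\|\big).$$

So $\Delta_n^2\le C(\|y_n-\bar x_n\|^2+\zeta_n)$, and Lemma 2.5 yields

$$|w_{n+1}-w_n^*|_{\eta_n}^2-|\bar w_n-w_n^*|_{\eta_n}^2\le-2c\Delta_n^2+C\zeta_n. \tag{3.3}$$

The quadratic form $Q=|\cdot|_{\gamma_n}^2-|\cdot|_{\eta_n}^2$ has norm at most $C|\eta_n-\gamma_n|$. Therefore

$$\begin{aligned}Q(w_{n+1}-w_n^*)-Q(\bar w_n-w_n^*)&\le C|\eta_n-\gamma_n|\,\Delta_n\sqrt{1+E_n}\\&\le c\Delta_n^2+C(\eta_n-\gamma_n)^2(1+E_n).\end{aligned}\tag{3.4}$$

Finally, $E_{n+1}\le|w_{n+1}-w_n^*|_{\gamma_n}^2+C|\gamma_{n+1}-\gamma_n|(1+E_n)$. Combining this with (3.2)–(3.4) proves (3.1). □

**Theorem 3.4.** *Assume Condition 3.1, $\sigma_n\equiv1$ and $\sum\rho_n<+\infty$. Then $(w_n)$ converges weakly to a point of $\Omega$.*

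*Proof.* Apply Lemma 3.3 with a constant sequence $w_n^*=w^*\in\Omega$. By Lemma 2.1, $(E_n)$ converges and $\Delta_n\to0$. In particular $(w_n)$ is bounded. Since $(\gamma_n)$ converges to some $\gamma>0$, the sequence $|w_n-w^*|_\gamma$ converges for each $w^*\in\Omega$. As $\bar w_n-w_n\to0$, Lemma 2.4 places all weak cluster points in $\Omega$. Lemma 2.3 finishes the proof. □

Let $\hat w(\gamma)$ be the point of $\Omega$ with least norm $|\cdot|_\gamma$.

**Theorem 3.5.** *Assume Condition 3.1, $0<\alpha_n\to0$ and $\sum\alpha_n=+\infty$. Suppose that $\rho_n\le o(\alpha_n)+\delta_n$, where $\delta_n\ge0$ and $\sum\delta_n<+\infty$. Then $\|w_n-\hat w(\eta_n)\|\to0$. In particular, if $\eta_n\to\eta$, then $w_n\to\hat w(\eta)$ strongly.*

*Proof.* Comparison with one fixed element of $\Omega$ shows that $\hat w$ is bounded on $[\underline\eta,\overline\eta]$. For $w=\hat w(\gamma)$ and $w'=\hat w(\gamma')$ we have $\langle w,w'-w\rangle_\gamma\ge0$ and $\langle w',w-w'\rangle_{\gamma'}\ge0$. Thus

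$$|w'-w|_\gamma^2\le\langle w',w'-w\rangle_\gamma-\langle w',w'-w\rangle_{\gamma'}\le C|\gamma-\gamma'|\,\|w'-w\|.$$

So $\hat w$ is Lipschitz, and Lemma 3.3 applies with $w_n^*=\hat w(\gamma_n)$.

Since $2g_n\le E_n/2+C$, inequality (3.1) gives, for large $n$,

$$E_{n+1}\le(1-\alpha_n)E_n+M\alpha_n+\delta_n'(1+E_n),$$

with a constant $M\ge1$ and a summable sequence $(\delta_n')$. Hence $\max\{E_{n+1},M\}\le(1+2\delta_n')\max\{E_n,M\}$, and $(E_n)$ is bounded. Now (3.1) takes the form

$$E_{n+1}\le(1-2\alpha_n)E_n+2\alpha_n\lambda_n+C\delta_n',\qquad\lambda_n=g_n-\frac{c\Delta_n^2}{2\alpha_n}+o(1).$$

Suppose that $\lambda_n\ge r>0$ along a subsequence. Since $(g_n)$ is bounded, $\Delta_n\to0$ along it. Passing to a further subsequence, we have $\gamma_n\to\gamma$ and $w_n\rightharpoonup w$. As $\bar w_n-w_n\to0$, Lemma 2.4 gives $w\in\Omega$. Then $g_n\to\langle\hat w(\gamma),\hat w(\gamma)-w\rangle_\gamma\le0$, a contradiction.

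Thus $\limsup\lambda_n\le0$, and $E_n\to0$ by Lemma 2.2. Since $\eta_n-\gamma_n\to0$, the assertion follows. □

We now show that these conditions are sharp. The mechanism is classical parametric resonance: an oscillating step size feeds energy into a slowly rotating orbit. The difficulty is that the rotation must slow down as the safeguard tightens, and it must do so without losing the energy already gained. We achieve this by placing the rotation on a travelling Gaussian.

Let $H=L^2(\mathbb R;\mathbb C^2)$, regarded as a real Hilbert space, and let $V=L^2(\mathbb R;\mathbb R^2)$. Then $D_{e^l}^{-1}f=(\cosh l)f-(\sinh l)\bar f$. For $s\in\mathbb R$ define

$$h(s)(\xi)=(4\pi)^{-1/4}e^{-(\xi-s)^2/8},\qquad\chi(s)=-2\sin2s,\qquad\beta(s)=\tfrac14\chi(s)e^{-is},$$

and define three curves in $H$ by

$$F(s)=(2+2i,\,e^{is})\,h(s),\qquad F_1(s)=(0,\beta(s))\,h(s),\qquad F_2=\chi\,\overline{F'}-F_1'.$$

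Primes denote derivatives in $s$. These curves and all their derivatives are bounded. For $s\le t$ we write $d=t-s$ and $[f]=f(s)-f(t)$.

**Lemma 3.6.** *The following statements hold.*

*(1) $\langle F(s),F(t)\rangle=\kappa(d):=(8+\cos d)e^{-d^2/16}$, and $-\kappa'(d)\ge\frac d2e^{-d^2/16}$.*

*(2) $\langle F(s),F_2(s)\rangle-\langle F_1(s),F'(s)\rangle=1$.*

*(3) $\langle[F],[F_2]\rangle-\langle[F_1],[F']\rangle\ge2(1-e^{-d^2/32})$.*

*Proof.* Put $\phi=e^{-d^2/16}$. Then $\langle h(s),h(t)\rangle=\phi$ and $\langle h'(s),h(t)\rangle=-\langle h(s),h'(t)\rangle=d\phi/8$. This gives the formula for $\kappa$. Since $\sin d\ge-d/\pi$,

$$-\kappa'(d)=\Big(\sin d+\frac d8(8+\cos d)\Big)\phi\ge\frac d2\phi .$$

We have $\beta'-i\beta=-e^{-3is}$ and $-i\chi e^{-is}=e^{is}-e^{-3is}$. Therefore

$$F_2=(0,\,e^{is}-i\beta)\,h+\big((2-2i)\chi,\,3\beta\big)\,h'.$$

Let $g(s,t)=\langle F(t),F_2(s)\rangle-\langle F_1(t),F'(s)\rangle$. The numbers $2+2i$ and $2-2i$ are orthogonal, multiplication by $i$ is skew, and $\langle e^{it},\beta(s)\rangle=\frac14\chi(s)\cos(s+t)$. Hence

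$$g(s,t)+g(t,s)=\phi\Big(2\cos d+\frac d8\cos(s+t)\big(\chi(s)-\chi(t)\big)\Big).$$

Taking $s=t$ gives (2). Since $|\chi(s)-\chi(t)|\le4|\sin d|$, the right side is at most $2\phi\sqrt{1+d^2/16}\le2e^{-d^2/32}$. The left side of (3) equals $2-g(s,t)-g(t,s)$, so (3) follows. □

Given positive integers $L_1\le L_2\le\cdots$, split $\mathbb N$ into consecutive blocks of these lengths and put $\omega_n=2\pi/L_j$ on the $j$th block. We call $(\omega_n)$ a *block sequence*, and we write $s_n=\omega_1+\dots+\omega_n$.

**Proposition 3.7.** *There are absolute constants $K\ge4$ and $\omega_*\in(0,1/K]$ with the following property. Let $(\omega_n)$ be a block sequence with $\omega_1\le\omega_*$ and $\sum\omega_n^2=+\infty$. Let $0\le\alpha_n\le\omega_n^2/2$ and $\eta_n=\exp(K\omega_n\chi(s_n))$. Then*

$$|\log\eta_n|\le2K\omega_n,\qquad|\log(\eta_{n+1}/\eta_n)|\le4K\omega_n^2. \tag{3.5}$$

*Moreover, there is a maximal monotone $\Phi$ with $0\in\Phi0$ such that Algorithm 1, with $\Psi=N_V$, $\Pi=0$, $\theta_n=0$ and $\varepsilon_n=0$, has an orbit with $\|x_n\|\to\infty$.*

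*Proof.* At the end of each block, $s_n\in2\pi\mathbb Z$, and both $\chi$ and $F_1$ vanish there. Together with $|\chi|\le2$ and $|\chi'|\le4$, this gives (3.5).

For $0\le\omega\le1/K$ put

$$W(s,\omega)=F(s)+K\omega F_1(s),$$

$$G(s,\omega)=D^{-1}_{\exp(K\omega\chi(s))}\big((1-\omega^2)W(s-\omega,\omega)-W(s,\omega)\big).$$

Define

$$r_0=1,\qquad r_n=\frac{\sigma_nr_{n-1}}{1-\omega_n^2},\qquad z_0=F(0),\qquad z_n=r_nW(s_n,\omega_n).$$

Since $F_1$ vanishes at block ends, $z_{n-1}=r_{n-1}W(s_n-\omega_n,\omega_n)$. So the vectors in Lemma 2.6 are $m_n=r_nG(s_n,\omega_n)$. Also

$$1+\omega_n^2/2\le r_n/r_{n-1}\le e^{2\omega_n^2}.$$

Thus $\|P_Vz_n\|\ge2r_n\to\infty$, and it remains to verify (2.2).

In the rest of this proof, $c$, $C$ and $O(\cdot)$ involve absolute constants, while $C_K$ and $O_K(\cdot)$ may depend on $K$. Taylor's formula in $\omega$ gives

$$G(s,\omega)=-\omega F'(s)+\omega^2\big(KF_2+\tfrac12F''-F\big)(s)+\omega^3G_3(s,\omega), \tag{3.6}$$

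where $G_3$ and its first partial derivatives are $O_K(1)$.

*Step 1: comparison with the origin.* We have $\langle F,F'\rangle=0$. By (3.6) and Lemma 3.6(2),

$$\langle W(s,\omega),G(s,\omega)\rangle=\omega^2\big(K+O(1)+O_K(\omega)\big)\ge K\omega^2/2, \tag{3.7}$$

provided that $K$ is large and $\omega$ is small in terms of $K$. This is the first part of (2.2).

For the second part, fix $n<k$ and put $s=s_n$, $t=s_k$, $\omega=\omega_n$, $\nu=\omega_k$, $\delta=\omega-\nu$ and $r=r_k/r_n$. Then $0\le\delta\le\omega$ and $1\le r\le e^{2\omega d}$. We must show that $\langle X,Y\rangle\ge0$, where

$$X=W(s,\omega)-rW(t,\nu),\qquad Y=G(s,\omega)-rG(t,\nu).$$

*Step 2: distant pairs.* Let $\mathcal E_s(\xi)=e^{-(\xi-s)^2/16}$. At parameters in $[s-1,s]$, the curves $F,F_1$ and their first two derivatives are bounded pointwise in $\xi$ by $C\mathcal E_s$. Since $K\omega\le1$, the definitions give the pointwise bounds

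$$|W(s,\omega)-F(s)|\le CK\omega\,\mathcal E_s,\qquad|G(s,\omega)+\omega F'(s)|\le CK\omega^2\mathcal E_s. \tag{3.8}$$

We have $\int\mathcal E_s\mathcal E_t=Ce^{-d^2/32}$ and $\langle F(s),F'(t)\rangle=-\langle F'(s),F(t)\rangle=\kappa'(d)$. Consequently,

$$\langle W(t,\nu),G(s,\omega)\rangle+\langle W(s,\omega),G(t,\nu)\rangle\le\delta\kappa'(d)+CK\omega^2e^{-d^2/32}.$$

Using $\kappa'\le0$, $r\le e^d$ and (3.7), we get

$$\langle X,Y\rangle\ge K\omega^2\big(\tfrac12-Ce^{d-d^2/32}\big).$$

This is nonnegative for $d\ge d_0$, where $d_0$ is an absolute constant.

*Step 3: close pairs.* Let $d\le d_0$, so that $r-1=O(\omega d)$. By (3.8), $W(t,\nu)=O(1)$ and $G(t,\nu)=O(\omega)$. If $\delta\ne0$, then $[s,t]$ contains a zero of $F_1$, so $F_1(t)=O(d)$. In all cases,

$$X=[F]+K\omega[F_1]+O(\omega d)+O_K(\delta d).$$

Write

$$Y=\big(G(s,\omega)-G(t,\omega)\big)+\big(G(t,\omega)-G(t,\nu)\big)-(r-1)G(t,\nu).$$

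Then (3.6) gives

$$Y=-\omega[F']+K\omega^2[F_2]-\delta F'(t)+O(\omega^2d)+O_K(\omega^3d+\delta\omega).$$

Every bracket is $O(d)$. Moreover, $\langle[F],[F']\rangle=0$ and $\langle[F],F'(t)\rangle=\kappa'(d)$. Multiplying out, we find

$$\langle X,Y\rangle=K\omega^2\big(\langle[F],[F_2]\rangle-\langle[F_1],[F']\rangle\big)-\delta\kappa'(d)+O(\omega^2d^2)+O_K(\omega^3d^2+\omega\delta d).$$

By Lemma 3.6(1), (3) and $d\le d_0$,

$$\langle X,Y\rangle\ge\omega^2d^2(cK-C-C_K\omega)+\delta d\,(c-C_K\omega).$$

We choose $K$ large and then $\omega_*$ small, so that (3.7) holds and both parentheses are positive for $\omega\le\omega_*$. This proves (2.2). □

The next lemma fits a block sequence under an arbitrary nonincreasing bound.

**Lemma 3.8.** *Let $(\mu_n)\subseteq(0,1]$ be nonincreasing with $\sum\mu_n^2=+\infty$. There is a block sequence with $\omega_n\le\mu_n$ for all $n$ and $\sum\omega_n^2=+\infty$, such that $\mu_n\le2\omega_n$ at the last index of every block.*

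*Proof.* Put $N_0=0$. Let $L_j$ be the least positive integer $L$ with $L\mu_{N_{j-1}+L}\ge2\pi$, and put $N_j=N_{j-1}+L_j$. Such an integer exists, since otherwise $\sum\mu_n^2<+\infty$. Monotonicity of $(\mu_n)$ gives $L_j\le L_{j+1}$ and $\omega_n\le\mu_n$.

We have $L_j\ge7$, so minimality gives $\mu_{N_j}\le2\pi/(L_j-1)\le4\pi/L_j$. It also gives $\mu_{N_j+l}\le4\pi/\max\{l,L_j\}$ for $1\le l\le L_{j+1}$. Hence the sum of $\mu_n^2$ over block $j+1$ is at most $32\pi^2/L_j$. Therefore $\sum\omega_n^2=4\pi^2\sum1/L_j=+\infty$. □

**Theorem 3.9.** *Let $\eta>0$, and let $(a_n)$ and $(b_n)$ be positive and nonincreasing. The following are equivalent.*

*(1) $\sum_n\min\{a_n^2,b_n\}<+\infty$.*

*(2) For every solvable problem (1.2) in every real Hilbert space, and all step sizes satisfying (1.6) and $\sup\eta_n<2\lambda$, every orbit of (1.4) converges weakly to a point of $\Omega$.*

*If (1) fails, then there are a solvable problem in $\ell^2$, with $\Pi=0$ and $\Psi$ the normal cone operator of a closed subspace, and step sizes satisfying (1.6), for which an orbit of (1.4) has $\|x_n\|\to\infty$.*

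*Proof.* Assume (1). By Theorem 3.4, it is enough to find $(\gamma_n)$ satisfying Condition 3.1(1) with $\sum\rho_n<+\infty$. If $\inf a_n>0$, then $\sum b_n<+\infty$, and we take $\gamma_n=\eta_n$.

Otherwise $\eta_n\to\eta$. Consider the finite intervals of indices

$$I_j=\{n:\ 2^{-j-1}a_1<a_n\le2^{-j}a_1\},\quad j\ge0.$$

For $n\in I_j$ we make one of two choices.

- If $b_n>4^{-j}a_1^2$, take $\gamma_n=\eta$. Here $(\eta_n-\gamma_n)^2\le Ca_n^2=C\min\{a_n^2,b_n\}$.
- If $b_n\le4^{-j}a_1^2$, take $\gamma_n=\eta_n$. Here $|\eta_{n+1}-\eta_n|\le Cb_n\le4C\min\{a_n^2,b_n\}$.

Since $(b_n)$ is nonincreasing, the choice changes at most once inside $I_j$ and once at its end. Each change contributes at most $C2^{-j}$ to the variation of $(\gamma_n)$. Thus $\sum\rho_n<+\infty$, and (2) holds.

Now suppose that (1) fails, and take $\eta=1$. Apply Lemma 3.8 to

$$\mu_n=\min\Big\{\frac{a_n}{2K},\ \frac{\sqrt{b_n}}{2K},\ \omega_*\Big\},$$

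and then apply Proposition 3.7 with $\alpha_n=0$. By (3.5), the resulting step sizes satisfy (1.6). The space used there is isometric to $\ell^2$, which proves the last assertion and shows that (2) fails. □

The same construction shows that $o(\alpha_n)$ cannot be replaced by $O(\alpha_n)$ in Theorem 3.5.

**Theorem 3.10.** *There is an absolute constant $C$ with the following property. Let $(\alpha_n)$ be positive with $\alpha_1\le1/C$ and $0\le\alpha_{n+1}^{-1}-\alpha_n^{-1}\le1$, for instance $\alpha_n=(n+n_0)^{-q}$ with $0<q\le1$ and $n_0$ large. Then there are step sizes with*

$$(\eta_n-1)^2+|\eta_{n+1}-\eta_n|\le C\alpha_n$$

*and a solvable problem in $\ell^2$ with $\Pi=0$, for which Algorithm 1 with $\theta_n=0$ and $\varepsilon_n=0$ has an orbit with $\|x_n\|\to\infty$.*

*Proof.* The hypotheses give $\sum\alpha_n=+\infty$. For $C$ large, $\mu_n=4\sqrt{\alpha_n}\le\omega_*$, and we apply Lemma 3.8. At the last index of a block with value $\omega$ we have $\alpha_n\le\omega^2/4$. Throughout that block,

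$$\alpha_n^{-1}\ge4\omega^{-2}-2\pi/\omega\ge2\omega^{-2}.$$

So Proposition 3.7 applies. The bound on the step sizes follows from (3.5) and $\omega_n^2\le16\alpha_n$. □

**Remark 3.11.** With constant $(a_n)$, Theorem 3.9 shows that summability, as in (1.5), is the best possible condition on a nonincreasing bound for the increments. With $b_n=2a_n$, the second inequality in (1.6) is automatic, and the exact condition is $\sum a_n^2<+\infty$.

## 4. Applications to periodic step sizes and convex minimization problems

In this section we first consider a schedule that is prescribed in advance.

**Theorem 4.1.** *Let $(\eta_n)$ lie in a compact subset of $(0,+\infty)$ and suppose that*

$$\sum_{n\ge1}\frac{|\eta_{n+1}-\eta_n|}{n\log(n+1)}=+\infty .$$

*Then there is a solvable problem in $\ell^2$ with $\Pi=0$ for which an orbit of (1.4) has $\|x_n\|\to\infty$. In particular, a periodic schedule makes the Douglas–Rachford method weakly convergent for all solvable problems in all Hilbert spaces if and only if it is constant.*

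*Proof.* Let $H=\mathbb R^2\times\ell^2(\mathbb C)$ and $V=\mathbb R\times\{0\}\times\ell^2(\mathbb C)$. Put

$$h_n=\frac1{n\log(n+1)},\qquad t_n=\frac{\eta_n^2}{1+\eta_n^2}.$$

For a small $\epsilon>0$, define

$$f_0=0,\qquad f_n=\epsilon h_n\operatorname{sign}(t_n-t_{n+1}),\qquad g_n=\frac{f_{n-1}-f_n}{\eta_n+\eta_n^{-1}}.$$

For $j\ge1$ let $\lambda_j=4^{-j}+2^{-j}i$. Define $z_n=(\xi_n,\xi_n',\zeta_n)$ by $\xi_0=\xi_0'=0$, $\zeta_{0,j}=1/j$ and

$$\xi_n=\xi_{n-1}-\eta_ng_n,\qquad\xi_n'=\xi_{n-1}'+g_n/\eta_n,\qquad\zeta_{n,j}=\frac{\zeta_{n-1,j}}{1+\eta_n\lambda_j}.$$

Then $\xi_n-\xi_n'=f_n$, and the vectors in Lemma 2.6 are $m_n=(g_n,-g_n,(\lambda_j\zeta_{n,j})_j)$. For $k>n\ge1$,

$$\langle z_n-z_k,m_n-m_k\rangle=(f_n-f_k)(g_n-g_k)+\sum_j4^{-j}|\zeta_{n,j}-\zeta_{k,j}|^2. \tag{4.1}$$

The first term is at least $-C\epsilon^2h_n^2$. To bound the sum, choose $j$ with $4^{j-1}\le n<4^j$, and put $\nu=2^{-j}$. Each number $1+\eta_l\lambda_j$ has modulus in $[1+c\nu^2,1+C\nu^2]$ and argument in $[c\nu,C\nu]$. Since $n\nu^2<1$, we get $|\zeta_{n,j}|\ge c/j$.

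If $(k-n)C\nu\le\pi/2$, the argument of $\zeta_{k,j}/\zeta_{n,j}$ lies in $[-\pi/2,-c\nu]$. Otherwise its modulus is at most $1-c\nu$. In both cases $|\zeta_{n,j}-\zeta_{k,j}|\ge c\nu/j$. Thus the sum in (4.1) is at least $c\nu^4/j^2\ge ch_n^2$.

The same two bounds hold when $(z_k,m_k)$ is replaced by $(0,0)$. So (2.2) holds for small $\epsilon$. Finally, summation by parts gives

$$\xi_n=\sum_{l\le n}t_l(f_l-f_{l-1})=t_nf_n+\epsilon\sum_{l<n}h_l|t_l-t_{l+1}|\to+\infty,$$

because $|t_l-t_{l+1}|\ge c|\eta_l-\eta_{l+1}|$.

Every nonconstant periodic schedule satisfies the hypothesis, and constant schedules are covered by Theorem 3.4. □

Thus even alternating between $1$ and $1.0001$ can destroy convergence. For convex functions the situation is different. Below, $f$ and $g$ are proper, convex and lower semicontinuous.

**Theorem 4.2.** *There is an absolute constant $\delta>0$ with the following property. Let $\Phi=\partial f$, $\Psi=\partial g$, $\Pi=0$ and $\Omega\ne\emptyset$. If $(\eta_n)$ has period $L$ and $\max\eta_n/\min\eta_n\le1+\delta/L$, then every orbit of (1.4) converges weakly to a point of $\Omega$.*

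*Proof.* By scaling, let $1\le\eta_n\le1+\delta/L\le2$. Fix a point of $\Omega$. After a translation and the addition of opposite linear terms to $f$ and $g$, we may assume that it is $(0,0)$. All constants in this proof are absolute.

Suppose that $(x,u)$, $(x',u')$ and $(0,0)$ lie in the graph of a subdifferential. Then

$$-\langle u-u',x-x'\rangle\le\langle u,x'\rangle\le\langle u,x\rangle+\langle u',x'\rangle. \tag{4.2}$$

The upper bound is cyclic monotonicity on these three points. The lower bound is the upper bound with the two pairs interchanged.

For $n\ge2$, use the notation $p_n,q_n,v_n$ of (2.1), and put

$$R_n=\langle y_n,v_n\rangle+\langle x_{n+1},u_{n+1}\rangle+\|p_n\|^2+\|q_n\|^2,$$

$$\xi_n=\frac{\|x_{n+1}\|^2-\|x_n\|^2}{\eta_n},\qquad\zeta_n=\eta_n\big(\|u_{n+1}\|^2-\|u_n\|^2\big).$$

All four terms of $R_n$ are nonnegative, and $\langle p_n,q_n\rangle\ge0$. The equality in Lemma 2.5 gives

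$$-CR_n\le\xi_n+\zeta_n\le-R_n/2. \tag{4.3}$$

Substituting $v_{n+1}=-u_{n+2}-p_{n+1}/\eta_{n+1}$ and $y_n=x_{n+1}+\eta_nq_n$, we obtain

$$\xi_{n+1}+\zeta_n=-2\langle v_{n+1},y_n\rangle-2\langle u_{n+2},x_{n+1}\rangle+O(R_n+R_{n+1}).$$

The differences $y_{n+1}-y_n$ and $v_{n+1}-v_n$ are linear combinations of $p_n,q_n,p_{n+1},q_{n+1}$ with bounded coefficients. By (4.2), both inner products above are therefore $O(R_n+R_{n+1})$. Together with (4.3), this yields

$$|\xi_{n+1}-\xi_n|+|\zeta_{n+1}-\zeta_n|\le C(R_n+R_{n+1}). \tag{4.4}$$

Let $A$ and $B$ be the means of $\eta_n$ and $1/\eta_n$ over a period, and put $E_n=\|x_n\|^2/A+\|u_n\|^2/B$. With sums over $n\le l<n+L$, (4.3) and (4.4) give

$$\begin{aligned}E_{n+L}-E_n&=\sum(\xi_l+\zeta_l)+\sum\Big(\frac{\eta_l}A-1\Big)(\xi_l-\xi_n)+\sum\Big(\frac1{B\eta_l}-1\Big)(\zeta_l-\zeta_n)\\&\le\Big(-\frac12+C\delta\Big)\sum R_l .\end{aligned}$$

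Choose $\delta$ so that $C\delta\le1/4$. Then $w_{n+1}-w_n\to0$. Moreover, the distance from $w_{2+jL}$ to each point of $\Omega$ is nonincreasing in $j$, in one fixed equivalent Hilbert norm. By Lemmas 2.3 and 2.4, this subsequence converges weakly to a point of $\Omega$, and hence so does $(w_n)$. □

The order $1/L$ is optimal. The exponents in Theorem 3.9 also remain sharp for convex problems.

**Proposition 4.3.** *Let $\Pi=0$, $\Phi=N_U$ and $\Psi=N_V$.*

*(1) For every sufficiently large $L$, there are lines $U,V$ through the origin of $\mathbb R^2$ and a schedule of period $L$ with $\max\eta_n/\min\eta_n\le e^{8\pi/L}$, for which $(x_n)$ is unbounded on some orbit of (1.4).*

*(2) If $\sup_nn\min\{a_n^2,b_n\}=+\infty$, there are closed subspaces $U,V$ of $\ell^2$ and step sizes satisfying (1.6), for which $(x_n)$ is unbounded on some orbit of (1.4).*

*Proof.* (1) Let $H=\mathbb C$, $V=\mathbb R$, $\omega=2\pi/L$, $U=(1+i\omega)\mathbb R$ and $\eta_n=\exp(\omega\chi(n\omega))$. The pairs $\mathcal P(z,-i\omega z)$ lie in the graph of $N_U$. By Lemma 2.6, we obtain orbits by solving $z_n-D_{\eta_n}(i\omega z_n)=z_{n-1}$. Expanding in $\omega$ gives

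$$z_n=e^{i\omega}z_{n-1}-\tfrac12\omega^2z_{n-1}-i\omega^2\chi(n\omega)\bar z_{n-1}+O(\omega^3|z_{n-1}|).$$

For $\zeta_n=e^{-in\omega}z_n$ this becomes

$$\zeta_n=\zeta_{n-1}+\omega^2\big((1-e^{-4in\omega})\bar\zeta_{n-1}-\tfrac12\zeta_{n-1}\big)+O(\omega^3|\zeta_{n-1}|).$$

Summing over a period, we see that $z_0\mapsto z_L$ has the real matrix $I+\omega\operatorname{diag}(\pi,-3\pi)+O(\omega^2)$. For small $\omega$, this matrix has an eigenvalue at least $1+\omega$, with an eigenvector close to the real axis.

(2) Take $\eta=1$ and $\mu_n=\min\{a_n,\sqrt{b_n}\}$. We define the step sizes in stages. Suppose that $N\ge0$ of them have been chosen, and that the last one, if there is one, equals $1$.

Let $M\to\infty$ along indices with $M\mu_M^2\to\infty$. Choose the least $L$ with $\omega=2\pi/L\le\min\{\mu_M/2,M^{-1/4}\}$. Then $\omega\to0$ and $M\omega^2\to\infty$. Append $\lfloor(M-N)/L\rfloor$ periods of the schedule in (1). This respects (1.6) and ends with step size $1$.

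On the corresponding plane, the first $N$ steps tend to the identity as $\omega\to0$. The appended steps multiply the eigenvector by at least $(1+\omega)^{\lfloor(M-N)/L\rfloor}$, which tends to infinity. So at stage $j$ we can choose $M$ such that $z_0\mapsto P_Vz_n$ has norm greater than $j$ at the end of the stage. Now take the orthogonal sum of these planes and apply the uniform boundedness principle. □

For convex problems, Tikhonov factors give one strong limit even if the step sizes never settle.

**Corollary 4.4.** *In Theorem 3.5, let $\Phi=\partial f$ and $\Psi=\partial g$. Then $(x_n)$ converges strongly to the solution of (1.2) with least norm.*

*Proof.* Let $(x,u),(x',u')\in\Omega$. The three monotonicity expressions for $\Phi$, $\Psi$ and $\Pi$ at these points are nonnegative and have sum zero. Hence they all vanish, and $\Pi x=\Pi x'$.

Since $\langle x-x',u-u'\rangle=0$, the two subgradient inequalities for $g$ are equalities, which implies $u'\in\partial g(x)$. In the same way, $-u'-\Pi x\in\partial f(x)$. So $\Omega$ is a product set. Therefore $\hat w(\gamma)$ does not depend on $\gamma$, and its first component is the solution with least norm. □

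## 5. Applications to image restoration problems

For problem (1.1), let $f(x)=\frac12\|\Gamma x-\mathsf y\|_2^2$, $\Phi=\nabla f$, $\Psi=\tau\partial\|\cdot\|_1$ and $\Pi=0$. Then (1.4) is the usual ADMM for this problem. Its primal and dual residuals have norms

$$r_n^{\rm p}=\|y_n-x_{n+1}\|_2,\qquad r_n^{\rm d}=\|x_{n+1}-x_n\|_2/\eta_n.$$

With the constants suggested in [7, Section 3.4.1], residual balancing reads

$$\eta_{n+1}=\begin{cases}\eta_n/2,&\text{if }r_n^{\rm p}>10\,r_n^{\rm d},\\2\eta_n,&\text{if }r_n^{\rm d}>10\,r_n^{\rm p},\\\eta_n,&\text{otherwise.}\end{cases}\tag{5.1}$$

We show that this rule can produce a resonance by itself.

**Theorem 5.1.** *Let $\tau=1$ and*

$$\Gamma=\begin{pmatrix}-10^3&10^6\\10^{-6}&0\end{pmatrix},\qquad\mathsf y=\begin{pmatrix}-10^3\\10^6+10^{-6}\end{pmatrix}.$$

*The only primal–dual solution is $w^*=(x^*,u^*)$ with $x^*=u^*=(1,0)$. Let $\eta_1>0$ be arbitrary, and let $w_1\ne w^*$ satisfy $u_1\in\Psi x_1$, for instance $w_1=(0,0)$. Then the sequence $(w_n)$ generated by (1.4) and (5.1) does not converge to $w^*$, and $r_n^{\rm p}+r_n^{\rm d}\not\to0$.*

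*Proof.* With $t=10^{-3}$,

$$f(\xi,\xi')=\frac1{2t^4}\big(\xi'-t(\xi-1)\big)^2+\frac{t^4}2\big(\xi-1-t^{-4}\big)^2.$$

This function is strongly convex and $\nabla f(x^*)=-u^*$, so $\Omega=\{w^*\}$. By (2.1),

$$y_n=x_{n+1}+\eta_n(u_{n+1}-u_n),\qquad\nabla f(y_n)=-u_{n+1}-(x_{n+1}-x_n)/\eta_n. \tag{5.2}$$

If both residuals tend to zero, then $\nabla f(x_n)+u_n\to0$, and strong convexity gives $w_n\to w^*$. It is therefore enough to exclude $w_n\to w^*$.

If $w_{n+1}=w^*$, then (5.2) gives

$$\langle y_n-x^*,\nabla f(y_n)-\nabla f(x^*)\rangle=-\langle u_{n+1}-u_n,x_{n+1}-x_n\rangle\le0.$$

This forces $y_n=x^*$ and then $w_n=w^*$. Hence $w_n\ne w^*$ for all $n$.

Suppose now that $w_n\to w^*$. For large $n$, the relation $u_n\in\Psi x_n$ forces $x_n=(1+\xi_n,0)$ and $u_n=(1,\zeta_n)$. Put

$$p_n=t\xi_n-t^4\zeta_n,\qquad d_n=t\zeta_n+t^4\xi_n.$$

Then $0\ne(p_n,d_n)\to0$. Equations (5.2) become $\eta_n(\zeta_{n+1}-\zeta_n)=p_{n+1}$ and $\xi_{n+1}-\xi_n=-\eta_nd_{n+1}$. Thus $r_n^{\rm p}=|p_{n+1}|$, $r_n^{\rm d}=|d_{n+1}|$, and

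$$\begin{aligned}p_n&=(1+t^4/\eta_n)\,p_{n+1}+t\eta_n\,d_{n+1},\\d_n&=(1+t^4\eta_n)\,d_{n+1}-(t/\eta_n)\,p_{n+1}.\end{aligned}\tag{5.3}$$

Both (5.1) and (5.3) are invariant under the symmetry $(p,d,\eta)\mapsto(d,-p,1/\eta)$.

*Step 1: eventually $t/200\le\eta_n\le200/t$.* Suppose that $\eta_n\ge100/t$ and $\eta_{n+1}\ne\eta_n/2$. By homogeneity we may take $d_{n+1}=1$ and $|p_{n+1}|\le10$. Then (5.3) gives

$$p_n\ge t\eta_n-11,\qquad0<d_n\le2+t^4\eta_n.$$

So $p_n>10d_n$ and $\eta_{n-1}=2\eta_n$. Applying (5.3) again,

$$10|d_{n-1}|\le10(1+t^4\eta_{n-1})d_n+\frac{10t}{\eta_{n-1}}p_n<t\eta_{n-1}d_n+p_n\le p_{n-1}.$$

Hence $\eta_{n-2}=4\eta_n$. We conclude that $\eta_{n+1}\le\max\{200/t,\eta_n/2,\eta_{n-2}/2\}$ for all large $n$. This gives the eventual upper bound, and the lower bound follows by symmetry. From then on there are at most $35$ consecutive halvings or doublings.

*Step 2: the residuals rotate.* Inverting (5.3), we get

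$$\begin{aligned}\delta_np_{n+1}&=(1+t^4\eta_n)\,p_n-t\eta_n\,d_n,\\\delta_nd_{n+1}&=(1+t^4/\eta_n)\,d_n+(t/\eta_n)\,p_n,\end{aligned}\tag{5.4}$$

where the determinant $\delta_n$ lies in $[1,1+2t^2]$ by Step 1.

From the quadrant $\mathcal Q=\{p>0,\ d\ge0\}$, the next point lies in $\mathcal Q$ or in $\mathcal Q'=\{p\le0,\ d>0\}$. Put $s_n=d_n/p_n$ on $\mathcal Q$. After one step inside $\mathcal Q$ we have $s_n\ge t^2/400\ge t^3$. Whenever $s_n\ge t^3$ and the next point is in $\mathcal Q$, (5.4) gives

$$s_{n+1}\ge s_n+t/\eta_n. \tag{5.5}$$

Staying in $\mathcal Q$ requires $s_n<t^3+1/(t\eta_n)$, so the orbit must leave. By symmetry, it visits the four rotated quadrants in cyclic order forever.

*Step 3: each quarter turn amplifies the residual.* Let the orbit enter $\mathcal Q$ at time $m$. Then $d_{m-1}<0$, and (5.3) gives $\eta_{m-1}s_m<t$. The passage through $\mathcal Q$ has three phases, of which the first two may be empty.

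While $s_n<1/10$, the step size is halved. If $\eta_{n-1}s_n\le3t$, then $\eta_ns_n\le3t/2$, and (5.4) gives $p_{n+1}>0$ and $\eta_ns_{n+1}\le3t$. This phase lasts at most $35$ steps. At the first index with $s_n\ge1/10$, we therefore have $\eta_{n-1}\le30t$.

While $1/10\le s_n\le10$, the step size is constant and at most $30t$. Hence $\eta_ns_n\le300t$ and $p_{n+1}>0$. By (5.5), this phase lasts at most $300$ steps. In both phases, (5.4) gives $p_{n+1}\ge(1-302t^2)p_n$. At the first index with $s_n>10$, it follows that

$$d_n>10\,(1-335\cdot302\,t^2)\,p_m>8.9\,p_m.$$

In the last phase the step size doubles at every step, so the orbit enters $\mathcal Q'$ within $35$ steps. Meanwhile $d_{n+1}\ge d_n/(1+2t^2)$. At the entry time $m'$ we thus have $d_{m'}>8p_m$.

By symmetry, the same amplification occurs in every quarter turn. This contradicts $(p_n,d_n)\to0$. □

Theorem 3.4 and Corollary 4.4 give two repairs. Both allow step sizes of infinite total variation.

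**Corollary 5.2.** *Consider any instance of (1.1) and any rule for proposing step sizes.*

*(1) If the $n$th proposal is clipped to $[\eta e^{-a_n},\eta e^{a_n}]$, where $\eta>0$, $a_n\ge0$ and $\sum a_n^2<+\infty$, then the sequence $(x_n)$ of (1.4) converges to a minimizer.*

*(2) Let Algorithm 1 satisfy Condition 3.1(2), with $0<\alpha_n\to0$ and $\sum\alpha_n=+\infty$. If the step sizes are kept in a compact subset of $(0,+\infty)$ and $|\eta_{n+1}-\eta_n|=o(\alpha_n)$, then $(x_n)$ converges to the minimizer with least Euclidean norm.*

*Proof.* A minimizer exists by coercivity, and it solves (1.2) because $f$ is smooth. For (1), apply Theorem 3.4 with $\gamma_n=\eta$. For (2), apply Corollary 4.4 with $\gamma_n=\eta_n$. □

## 6. Conclusion

We determined which nonincreasing safeguards of the form (1.6) preserve weak convergence of Douglas–Rachford and three-operator splitting in Hilbert spaces (Theorem 3.9). We also found the order of the extra variation that Tikhonov factors permit (Theorems 3.5 and 3.10). No nonconstant periodic schedule works for all maximal monotone operators, while for two convex functions a spread of order $1/L$ is admissible and optimal (Theorems 4.1, 4.2 and Proposition 4.3). Residual balancing without a safeguard can fail on a strongly convex, though very ill-conditioned, restoration problem (Theorem 5.1).

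These results classify safeguards and periodic schedules, and do not characterize every individual convergent sequence of step sizes. For convex functions alone, the case in which $\sum\min\{a_n^2,b_n\}$ diverges while $\min\{a_n^2,b_n\}=O(1/n)$ is not settled here, nor is the exact safeguard in a fixed finite dimension.

## References

[1] Artsawang, N.; Plubtieng, S.; Bagdasar, O.; Ungchittrakool, K.; Baiya, S.; Thammasiri, P. Inertial Krasnosel'skiĭ-Mann iterative algorithm with step-size parameters involving nonexpansive mappings with applications to solve image restoration problems. *Carpathian J. Math.* **40** (2024), no. 2, 243–261.

[2] Atenas, F.; Bauschke, H. H.; Dao, M. N.; Tam, M. K. Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. Preprint, 2025.

[3] Atenas, F.; Dao, M. N.; Tam, M. K. Variable stepsize distributed forward-backward splitting methods as relocated fixed-point iterations. arXiv:2601.15531, 2026.

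[4] Bauschke, H. H.; Combettes, P. L. *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed. Springer, 2017.

[5] Birkhoff, G.; Varga, R. S. Implicit alternating direction methods. *Trans. Amer. Math. Soc.* **92** (1959), 13–24.

[6] Boţ, R. I.; Csetnek, E. R.; Meier, D. Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces. *Optim. Methods Softw.* **34** (2019), 489–514.

[7] Boyd, S.; Parikh, N.; Chu, E.; Peleato, B.; Eckstein, J. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.* **3** (2011), 1–122.

[8] Briceño-Arias, L. M.; Combettes, P. L. A monotone+skew splitting model for composite monotone inclusions in duality. *SIAM J. Optim.* **21** (2011), 1230–1250.

[9] Davis, D.; Yin, W. A three-operator splitting scheme and its optimization applications. *Set-Valued Var. Anal.* **25** (2017), 829–858.

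[10] Douglas, J.; Rachford, H. H. On the numerical solution of heat conduction problems in two and three space variables. *Trans. Amer. Math. Soc.* **82** (1956), 421–439.

[11] Genel, A.; Lindenstrauss, J. An example concerning fixed points. *Israel J. Math.* **22** (1975), 81–86.

[12] He, B. S.; Yang, H.; Wang, S. L. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *J. Optim. Theory Appl.* **106** (2000), 337–356.

[13] Lions, P.-L.; Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* **16** (1979), 964–979.

[14] Lorenz, D. A.; Tran-Dinh, Q. Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence. *Comput. Optim. Appl.* **74** (2019), 67–92.

[15] Spingarn, J. E. Partial inverse of a monotone operator. *Appl. Math. Optim.* **10** (1983), 247–265.

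[16] Pedregosa, F.; Gidel, G. Adaptive three operator splitting. *Proceedings of the 35th International Conference on Machine Learning*, 2018.

[17] Svaiter, B. F. On weak convergence of the Douglas–Rachford method. *SIAM J. Control Optim.* **49** (2011), 280–287.

[18] Wohlberg, B. ADMM penalty parameter selection by residual balancing. arXiv:1704.06209, 2017.

[19] Xu, H. K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **66** (2002), 240–256.
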